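\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}

\title{The Number of Kinks of a Rectifier Loss\\ Along a Line in Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each training sample leaves its own kinks on a one-dimensional slice of the loss of a
rectifier network. We ask how many. Along a line of inputs, a random network has on average
about one kink per unit, and we show that a line of parameters obeys different laws. For a
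Gaussian line through a Gaussian network without biases, of width $w$ and depth
$L\le e^{cw}$, the mean number of kinks per sample has order $wL^{3/2}+\sqrt w\,L^2$, and
we find the constant of each term. When the depth exceeds the width, this mean is carried
by rare networks. The typical number then has order $w^{3/2}L\log(eL/w)$, even after
averaging over an arbitrary training set. When the depth is small compared with the width,
the count satisfies a law of large numbers. When the two are proportional, the count
divided by $w^{5/2}$ converges to a nonconstant functional of an explicit Gaussian field,
whose law does not depend on the data. Finally, along an arbitrary line through an
arbitrary point, a sample has at most $(Cw^2\log eL)^L$ kinks, which removes the factor
$L!$ from the bound given by counting degrees.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard way to look at the loss of a network is to plot it along a random line in
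parameter space \cite{li2018}. For a rectifier network, Gerek \cite{gerek2026} shows that
such a slice is smooth apart from finitely many kinks and that, under a coprimality
condition, each kink belongs to one sample. That paper attributes the roughness of a slice
to the accumulation of these kinks, and it measures about $10^8$ of them per unit length on
ResNet-56. Their rate enters its account as an unknown constant times the number of
samples.

We ask how this constant depends on the architecture. For $L$ hidden layers of $w$ units,
there are two obvious guesses. The first is $wL$, one kink per unit, which is the mean
along a line of inputs \cite{hanin2019,kogan2025}. The second comes from algebra. When the
weights move, a pre-activation in layer $l$ is a piecewise polynomial of degree $l$, which
leaves room for $\prod_{l\le L}(lw+1)$ pieces. We show that the first guess is too small
for random lines and that the second is too large for every line in a sufficiently deep
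network. For random lines we determine the correct order.

\subsection{Main results}
\label{sec:results}

The network maps an input $h_0=x\ne0$ to $h_l=(W_lh_{l-1})_+\in\R^w$ for $l=1,\dots,L$, and
then to $K\ge2$ logits $W_{L+1}h_L$. A \emph{Gaussian line} is $W_l(t)=A_l+tB_l$, where all
entries of $A_l$ and $B_l$ are independent centred Gaussians with a variance that depends
only on $l$. This covers the He initialization \cite{he2015} together with a direction of
the same scale. A \emph{breakpoint} of $x$ is a point $t\in\R$ at which its activation
pattern changes, and $N=N(x)$ is the number of breakpoints. For a training set of nonzero
inputs $x_1,\dots,x_n$, chosen independently of the weights, let
$\bar N=\frac1n\sum_iN(x_i)$. When no two inputs are parallel, \cref{prop:kinks} shows that
the cross-entropy loss has exactly $n\bar N$ kinks, except with probability at most
$4nw^2L^22^{-w}$.

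\Cref{thm:mean} gives the mean. Its order is $wL^{3/2}+\sqrt w\,L^2$, and
\begin{equation*}
\E N\sim\tfrac23\,wL^{3/2}\quad(1\ll L\ll w),\qquad
\E N\sim\frac{\sqrt w\,L^2}{2\sqrt\pi}\quad(w\ll L\le e^{c_0w}).
\end{equation*}
Some exponential restriction on the depth is necessary, because a layer without active
units appears after about $2^w$ layers.

\Cref{thm:typical} is the main result. For every training set, $\bar N$ is typically of the
order
\begin{equation}
Q=\begin{cases}wL^{3/2},&L\le w,\\ w^{3/2}L\log(eL/w),&w\le L\le e^{c_0w}.\end{cases}
\label{eq:Q}
\end{equation}
The mean therefore overstates the count in deep networks by a factor of almost $L/w$, and
no amount of data closes the gap. \Cref{thm:limit} describes how the two separate. For
$L\ll w$ the count concentrates at its mean. For $L\sim\tau w$, the ratio $\bar N/w^{5/2}$
has a nonconstant limit in law, which is the same for all training sets.

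\Cref{thm:worst} drops all randomness, so it also applies at trained points. It bounds $N$
by $(Cw^2\log eL)^L$.

\subsection{Related work and notation}
\label{sec:related}

The closest results concern lines of inputs. Hanin and Rolnick \cite{hanin2019} bound the
mean density of breakpoints by a multiple of the number of units. Kogan, Jananthan and
Kepner \cite{kogan2025} obtain the exact constant at infinite width, and \"Ozkan and Hirsch
\cite{ozkan2026} derive the intensity at fixed depth from a conditional Kac--Rice formula,
which is also our starting point. Hanin, Jeong and Rolnick \cite{hanin2022} compute the
expected length of the image of a curve. In parameter space, activation regions have been
counted for shallow networks \cite{karhadkar2023}, the number of units flipped by a small
perturbation has been bounded for very wide networks \cite{allenzhu2019}, and the effect of
many kinks on the gradient has been modelled in \cite{duersch2024}. We know of no earlier
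determination of the number of kinks along a parameter line of a deep network. The best
general upper bound that we know is the product above, which is the one-parameter case of
the argument of \cite{bartlett1998,bartlett2019}.

Several tools are borrowed. The ratio $L/w$ is known to govern the fluctuations of norms
and angles in random rectifier networks \cite{haninnica2020,jakub2024}. Our recursion for
the speed is a random difference equation of the kind studied by Kesten \cite{kesten1973}.
The upper bound on the typical count adapts the change of measure used for directed
polymers \cite{lacoin2010}. The use of Wronskians to count real zeros goes back to P\'olya
\cite{polya1922} and appears in algebraic complexity in \cite{koiran2015}.

The letters $c$ and $C$ denote positive absolute constants that may change from line to
line, subscripts show any further dependence, and $\asymp$ means equality up to such
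constants. In \cref{sec:mean,sec:typical} we assume that $w\ge w_0$ and
$1\le L\le e^{c_0w}$, with $w_0$ a large and $c_0$ a small absolute constant. Limits are
taken as $w\to\infty$, and the depth and the training set may vary with $w$. We write
$\chi_k$ for the norm of a standard Gaussian vector in $\R^k$. \Cref{sec:speed} reduces the
count to a scalar recursion, \cref{sec:mean,sec:typical} treat the mean and the typical
count, and \cref{sec:worst} treats arbitrary lines.

\section{The speed of a layer}
\label{sec:speed}

Multiplying a weight matrix by a positive number changes no activation. We may therefore
take all variances equal to one, put $t=\tan\varphi$, and use the weights
$A_l\cos\varphi+B_l\sin\varphi$ for $\varphi\in I=[-\pi/2,\pi/2]$. Let $\F_l$ be generated
by the matrices of the first $l$ layers. For a fixed input, define functions of $\varphi$
by $u_0=x/\|x\|$ and
\begin{equation*}
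\gamma_l=(u_{l-1}\cos\varphi,\;u_{l-1}\sin\varphi),\qquad
g_l=[A_l\;\,B_l]\,\gamma_l,\qquad u_l=\frac{(g_l)_+}{\|(g_l)_+\|}.
\end{equation*}
Let $k_l$ be the number of positive entries of $g_l$, and let $D_l$ be the projection onto
those coordinates. If $k_l=0$, we restart the recursion from $u_l=e_1$. Let $\iota_l$ be
the indicator of $k_1,\dots,k_{l-1}\ge1$. Where $\iota_l=1$, the vector $g_l$ is a positive
multiple of the pre-activation of layer $l$, and where $\iota_l=0$, that pre-activation
vanishes.

\subsection{A scalar recursion}

The curve $\gamma_l$ lies on a unit sphere. We call
$S_l=\|\gamma_l'\|=(1+\|u_{l-1}'\|^2)^{1/2}$ the \emph{speed} of layer $l$, and we write
$\nu_l=\gamma_l'/S_l$ and $\xi_l=[A_l\;\,B_l]\,\nu_l$. Let $\Pi_l$ project onto the vectors
in the range of $D_l$ that are orthogonal to $(g_l)_+$, and put
\begin{equation}
R_l=\frac{\|\Pi_l\xi_l\|}{\|(g_l)_+\|}\quad\text{if }k_l\ge2,\qquad R_l=0\quad\text{otherwise.}
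\label{eq:R}
\end{equation}

\begin{lemma}[Recursion for the speed]\label{lem:rec}
At a fixed angle, $g_l$ and $\xi_l$ are independent standard Gaussian vectors, independent
of $\F_{l-1}$, and almost surely
\begin{equation}
S_1=1,\qquad S_{l+1}^2=1+R_l^2S_l^2 .
\label{eq:rec}
\end{equation}
The $R_l$ are independent and identically distributed, $k_l$ is binomial with parameters
$w$ and $\frac12$, and $\E[R_l\mid k_l]=1$ when $k_l\ge2$.
\end{lemma}

\begin{proof}
The vectors $\gamma_l$ and $\nu_l$ are orthonormal and $\F_{l-1}$-measurable, which gives
the first claim. Almost surely no entry of $g_l$ vanishes at the given angle, so $D_l$ is
locally constant. Since $g_l'=S_l\xi_l$, we get $u_l'=S_l\Pi_l\xi_l/\|(g_l)_+\|$ for
$k_l\ge2$ and $u_l'=0$ otherwise. Given $k_l=k\ge2$, the ratio $R_l$ has the law of
$\chi_{k-1}/\chi_k$ with independent numerator and denominator. Its mean is one by the
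formula $\E\chi_k^p=2^{p/2}\Gamma(\frac{k+p}2)/\Gamma(\frac k2)$.
\end{proof}

The term $1$ in \eqref{eq:rec} is the motion of the weights of the layer itself. It has no
counterpart along a line of inputs, and it is the source of all the growth below.

\subsection{Zeros, breakpoints and kinks}

We use two classical facts. For a smooth curve $\gamma$ on a unit sphere and a standard
Gaussian vector $a$, the mean number of zeros of $\langle a,\gamma\rangle$ is the length of
$\gamma$ divided by $\pi$ \cite{edelman1995}. A smooth Gaussian curve in the plane whose
covariance is everywhere nonsingular almost surely misses the origin, which is Bulinskaya's
lemma \cite{azais2009}. Let $N_l$ count the pairs $(j,\varphi)$ with $\iota_l(\varphi)=1$
and $g_{l,j}(\varphi)=0$.

\begin{lemma}[Counting by length]\label{lem:count}
Almost surely these zeros are simple and occur at distinct angles, and $N=\sum_lN_l$.
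Moreover,
\begin{equation}
\E[N_l\mid\F_{l-1}]=\frac w\pi\int_I\iota_lS_l\,d\varphi ,
\label{eq:crofton}
\end{equation}
and the same formula holds on every subinterval.
\end{lemma}

\begin{proof}
We argue by induction and condition on $\F_{l-1}$. After the finitely many zeros of the
earlier layers are removed, the set $\{\iota_l=1\}$ is a finite union of intervals on which
$\gamma_l$ is smooth and $h_{l-1}$ is a polynomial in $t$. The first fact gives
\eqref{eq:crofton}, and each unit has finitely many zeros almost surely. The second fact,
applied to $(g_{l,j},g_{l,j}')$, shows that they are simple. A unit almost surely does not
vanish on a finite set that is independent of its own weights, so it avoids the zeros of
the earlier layers and of the other units of its layer. Each zero is a change of sign and
hence a breakpoint. At any other angle, all entries of $g_l$ are nonzero up to and
including the first layer without active units, so the pattern is locally constant.
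\end{proof}

Since $S_{l+1}\le1+R_lS_l$, a first consequence is $\E N\le wL^2$.

\begin{proposition}[Breakpoints are kinks]\label{prop:kinks}
For each input,
\begin{equation}
\Pb\bigl(k_l(\varphi)\ge2\text{ for all }l\le L,\ \varphi\in I\bigr)\ge1-4w^2L^22^{-w}.
\label{eq:alive}
\end{equation}
Suppose that no two inputs are parallel. Almost surely, if the event in \eqref{eq:alive}
holds for every sample, then the softmax cross-entropy of the training set fails to be
differentiable at exactly $n\bar N$ points of the line.
\end{proposition}

\begin{proof}
In the first layer where the event fails, either $k_l(0)\le1$, or some unit has a zero at
which at most one other unit is active. The first case has probability at most
$L(w+1)2^{-w}$. The units of a layer are conditionally independent, so the mean number of
zeros of the second kind is $w2^{1-w}\E N$. This proves \eqref{eq:alive}.

Next we show that two samples have no common breakpoint. Zeros of different units are
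distinct by the argument of \cref{lem:count}. For a common unit $(l,j)$, mark the second
sample by an asterisk. At a fixed angle, if $u_{i-1}$ and $u_{i-1}^*$ are not parallel,
then $(g_i,g_i^*)$ has a conditional density. Hence $u_i$ and $u_i^*$ are almost surely not
parallel when $k_i,k_i^*\ge2$. By induction, the set of angles at which $u_{l-1}$ and
$u_{l-1}^*$ are parallel contains no rational number. It is semialgebraic in $t$, so it is
finite, and the unit does not vanish on it. Off this set and the earlier breakpoints,
$(g_{l,j},g_{l,j}^*)$ misses the origin by Bulinskaya's lemma.

Exactly one unit $(l,j)$ of one sample therefore switches at a breakpoint $t^*$, and its
zero is simple. By the chain rule, as in \cite{gerek2026}, the slope of the loss jumps by a
nonzero multiple of
\begin{equation*}
(p-e_y)^\T W_{L+1}v,\qquad v=D_LW_L\cdots D_{l+1}W_{l+1}e_j,
\end{equation*}
where $p$ is the softmax vector, $y$ is the label, and everything is evaluated at $t^*$.
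The point $t^*$ is $\F_l$-measurable, so the later matrices at $t^*$ are conditionally
independent and Gaussian. For each choice of nonzero projections $D_i$, we have $v\ne0$
almost surely. The jump is then analytic in $W_{L+1}$, with the nonzero gradient
$(K^{-1}\one-e_y)v^\T$ at $W_{L+1}=0$, so it is almost surely nonzero. Between breakpoints
the loss is smooth.
\end{proof}

\section{The mean number of kinks}
\label{sec:mean}

The recursion becomes linear after one substitution. The function $\psi(s)=s-\sqrt{s^2-1}$
lies between $1/(2s)$ and $1/s$ for $s\ge1$, and \eqref{eq:rec} says that
$S_{l+1}=R_lS_l+\psi(S_{l+1})$. With $P_{i,l}=R_i\cdots R_{l-1}$ and $P_{l,l}=1$, we obtain
\begin{equation}
S_l^2=\sum_{i\le l}P_{i,l}^2,\qquad S_l=\sum_{i\le l}\psi(S_i)P_{i,l},\qquad
\iota_lS_l=\sum_{i\le l}\iota_i\psi(S_i)P_{i,l}.
\label{eq:linear}
\end{equation}
The last identity holds because $R_i=0$ when $k_i=0$.

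\subsection{Moments of the speed}

Layers with very few active units make some moments of $R_l$ infinite. Let $\tilde R_l$ be
independent with the law of $R_l$ conditioned on $k_l\ge w/4$, and let $\tilde S_l$ solve
\eqref{eq:rec} with these coefficients. By Hoeffding's inequality, we can couple the two
sequences so that $\iota_l=1$ and $S_l=\tilde S_l$ for all $l\le L$, except with
probability $Le^{-w/8}$. We have $\E\tilde R=1$. The formula for $\E\chi_k^p$ and
Stirling's series give, for each fixed real $p$,
\begin{equation}
\E\tilde R^p=1+\frac{p(p-1)+o(1)}w,\qquad \E\log\tilde R\sim-\frac1w,\qquad
\operatorname{Var}\log\tilde R\sim\frac2w,
\label{eq:moments}
\end{equation}
and $\E(\log\tilde R)^4=O(w^{-2})$.

\begin{lemma}[Size of the speed]\label{lem:size}
For every $l\ge1$,
\begin{enumerate}
\item[(i)] $\E\tilde S_l\ge\sqrt l$ and $\E\tilde S_l^2\le\sum_{j=0}^{l-1}e^{3j/w}$;
\item[(ii)] $\E\psi(\tilde S_l)\asymp\E\tilde S_l^{-1}\asymp\min(l,w)^{-1/2}$, and
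$\E\tilde S_l\asymp\sqrt l+l/\sqrt w$;
\item[(iii)] $\sqrt w\,\E\psi(\tilde S_l)\to1/\sqrt\pi$ if $w\to\infty$ and $l/w\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:linear}, $\tilde S_l^2$ has the law of $\sum_{j=0}^{l-1}M_j^2$, where
$M_j=\tilde R_1\cdots\tilde R_j$. (i) The first bound is Jensen's inequality for the
Euclidean norm, and the second follows from \eqref{eq:moments}.

(ii) Let $q=\min(l,w)$. The Cauchy--Schwarz inequality gives
$q^2/\sum_{j<q}M_j^2\le\sum_{j<q}M_j^{-2}$, so $\E\tilde S_l^{-2}\le C/q$. In the other
direction, $\E M_j^{1/2}\le e^{-j/(5w)}$. We cut the sum into blocks of $w$ terms and use
the subadditivity of $s^{1/4}$ to get
\begin{equation}
\E\tilde S_l^{1/2}\le\sum_{b\ge0}e^{-b/5}\,\E\tilde S_q^{1/2}\le Cq^{1/4}.
\label{eq:blocks}
\end{equation}
Jensen's inequality then gives $\E\tilde S_l^{-1}\ge c/\sqrt q$. The last claim follows
from $\E\tilde S_l=\sum_{i\le l}\E\psi(\tilde S_i)$.

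(iii) By the invariance principle, $\log M_{\lfloor sw\rfloor}$ converges to
$\sqrt2\beta(s)-s$, with $\beta$ a standard Brownian motion. The estimate
\eqref{eq:blocks} shows that distant blocks are uniformly negligible. Hence $\tilde S_l^2/w$
converges in law to $\frac12\int_0^\infty e^{2\beta(s)-s}ds$. By Dufresne's identity
\cite{dufresne1990}, the integral has the law of $\chi_1^{-2}$. Thus $\sqrt w/\tilde S_l$
converges in law to $\sqrt2\chi_1$, whose mean is $2/\sqrt\pi$, and it is bounded in $L^2$.
It remains to use $\psi(s)=1/(2s)+O(s^{-2})$.
\end{proof}

\subsection{Two growth laws}

\begin{theorem}[Mean number of breakpoints]\label{thm:mean}
For every input, $\E N=w\sum_{l\le L}\E[\iota_lS_l]$, and an interval $(t_1,t_2)$ receives
the fraction $(\arctan t_2-\arctan t_1)/\pi$ of this mean. We have
$\E N\asymp wL^{3/2}+\sqrt w\,L^2$, and
\begin{equation*}
\E N\sim w\sum_{l=1}^L\sqrt l\quad\text{if }L/w\to0,\qquad
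\E N\sim\frac{\sqrt w\,L^2}{2\sqrt\pi}\quad\text{if }L/w\to\infty .
\end{equation*}
\end{theorem}

\begin{proof}
The law of $\iota_lS_l$ depends neither on the angle nor on the input, so the first
sentence follows from \cref{lem:count}. By \eqref{eq:linear},
\begin{equation*}
\E N=w\sum_{i\le l\le L}\E[\iota_i\psi(S_i)]\,\bigl(1-(w+1)2^{-w}\bigr)^{l-i}.
\end{equation*}
The last factor tends to one uniformly. Since $\psi\le1$, the coupling changes
$\E[\iota_i\psi(S_i)]$ by at most $Le^{-w/8}$, which is negligible against
$\E\psi(\tilde S_i)\ge c/\sqrt w$. Therefore
\begin{equation}
\E N=(1+o(1))\,w\sum_{l\le L}\E\tilde S_l=(1+o(1))\,w\sum_{i\le L}(L-i+1)\,\E\psi(\tilde S_i),
\label{eq:meanN}
\end{equation}
and the three remaining claims follow from parts (ii), (i) and (iii) of \cref{lem:size}.
\end{proof}

A unit at depth $l\ll w$ thus switches about $\sqrt l$ times along the line. Beyond depth
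$w$ the law of the speed settles at the scale $\sqrt w$, but its mean keeps growing. The
products $P_{i,l}$ over long stretches of layers are usually tiny, and they keep a mean
close to one through rare large values.

\section{The typical number of kinks}
\label{sec:typical}

A value that is rare at each angle could still occur at some angle or for some sample. We
first show that it does not, by finding a statistic that detects large products at all
angles and for all inputs at once.

\subsection{A statistic that detects large products}

Let $\ee=(1,\dots,1)/\sqrt w$. Put $T_1=0$ and
$T_l(\varphi)=\ee^\T(A_l\cos\varphi+B_l\sin\varphi)\ee$ for $l\ge2$. This is the sum of all
weights of layer $l$, normalized to be a standard Gaussian. It is correlated with $R_l$
because activations are non-negative.

\begin{lemma}[Tilted products]\label{lem:tilt}
There are absolute constants $a,\kappa\in(0,1]$ such that, with $\lambda=\kappa/\sqrt w$,
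for every input, every angle and all $i\le l$,
\begin{equation*}
\E\Bigl[P_{i,l}\exp\Bigl(\lambda\sum_{r=i}^{l-1}T_r\Bigr)\Bigm|\F_{i-1}\Bigr]\le3e^{-a(l-i)/w}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mu_l=\langle\ee,u_l\rangle\in[0,1]$ for $l\ge1$. For $l\ge2$, we expand
$(\ee\cos\varphi,\ee\sin\varphi)$ along $\gamma_l$, $\nu_l$ and their orthogonal
complement. Given $\F_{l-1}$, this writes $T_l$ as $\mu_{l-1}\langle\ee,g_l\rangle$, plus a
multiple of $\langle\ee,\xi_l\rangle$, plus a centred Gaussian independent of
$(g_l,\xi_l)$. Since $R_l$ is even in $\xi_l$,
\begin{equation*}
\E[R_lT_l\mid\F_{l-1}]=\mu_{l-1}\,\E[R_l\langle\ee,g_l\rangle].
\end{equation*}
Condition on an active set of size $k\ge2$. The direction $u_l$ is independent of the
length $\|(g_l)_+\|$, so $\E\|u_l\|_1=k\sqrt{2/\pi}/\E\chi_k$. The active entries
contribute $\E\chi_{k-1}\E\|u_l\|_1$ to the mean of $R_l\sum_jg_{l,j}$, and the inactive
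entries are independent of $R_l$. Hence
\begin{equation*}
\E\Bigl[R_l\sum_jg_{l,j}\Bigm|k_l=k\Bigr]
=\sqrt{\frac2\pi}\Bigl(k\frac{\E\chi_{k-1}}{\E\chi_k}-(w-k)\Bigr)
=\sqrt{\frac2\pi}\Bigl(2k-w-\frac12+O(1/k)\Bigr).
\end{equation*}
The average over $k$ tends to $-1/\sqrt{2\pi}<-1/3$. We now use
$e^s\le1+s+s^2e^{|s|}$, the bound $\E R_l^{3/2}\le C$ and H\"older's inequality to get
\begin{equation*}
\E[R_le^{\lambda T_l}\mid\F_{l-1}]\le1-\frac{\kappa\mu_{l-1}}{3w}+\frac{C_1\kappa^2}w
\end{equation*}
with an absolute constant $C_1\ge1$. For $\kappa=1/(12C_1)$, the right side is at most
$1-\kappa/(12w)$ when $\mu_{l-1}\ge\frac12$, and it is always at most $1+\kappa/(12w)$.

The variable $\mu_l$ concentrates at $1/\sqrt\pi>\frac12$, and Bernstein's inequality gives
$\Pb(\mu_l<\frac12\mid\F_{l-1})\le e^{-cw}$. Let $V_l=1+\one\{\mu_l<\frac12\}$ and
$a=\kappa/13$. Another use of H\"older's inequality shows that, for $l\ge2$ and large $w$,
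\begin{equation*}
\E[R_le^{\lambda T_l}V_l\mid\F_{l-1}]\le e^{-a/w}V_{l-1}.
\end{equation*}
We iterate this bound and use $1\le V_l\le2$ and $\E[R_1V_1]\le2$.
\end{proof}

\begin{proposition}[Mean speed on a good event]\label{prop:good}
For every $\varepsilon\in(0,1)$ there are events $G_1\supseteq\dots\supseteq G_L$, with
$G_l\in\F_{l-1}$ and $\Pb(G_L)\ge1-\varepsilon$, such that for every input and every angle
\begin{equation}
w\sum_{l\le L}\E[S_l;G_l]\le C_\varepsilon Q .
\label{eq:good}
\end{equation}
If $L\le rw$, the events may be taken to be certain, with a constant that depends only on
$r$.
\end{proposition}

\begin{proof}
The coupling and \cref{lem:size} give $\E\psi(S_i)\le C\min(i,w)^{-1/2}$. Together with
\eqref{eq:linear}, this proves the last sentence, so we assume that $L>w$. Let $G_l$ be the
event that
\begin{equation*}
\lambda\sum_{r=i}^{j-1}T_r(\varphi)\ge-\Delta-\frac{a(j-i)}{2w}
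\qquad\text{for all }i\le j\le l\text{ and all }\varphi .
\end{equation*}
The sums at the angles $0$ and $\pi/2$ are increments of two Gaussian random walks with
step variance at most $\kappa^2/w$, and the sum at $\varphi$ is their combination with
coefficients $\cos\varphi$ and $\sin\varphi$. For either walk and a fixed $i$, the
exponential martingale shows that all increments from $i$ to $j\ge i$ are at most
$y+a(j-i)/(4w)$ in absolute value, except with probability $2e^{-ay/(2\kappa^2)}$. We apply
this at $i=1,w+1,2w+1,\dots$ and use the triangle inequality for the other values of $i$.
This gives $G_L$ with $\Delta=4y+a$, except with probability
$4\lceil L/w\rceil e^{-ay/(2\kappa^2)}$. We may thus take
$\Delta=C_\varepsilon\log(eL/w)$.

By the definition of $G_l$, \cref{lem:tilt} and $\E P_{i,l}\le1$,
\begin{equation*}
\E[\psi(S_i)P_{i,l};G_l]\le\E\psi(S_i)\,\min\bigl(1,3e^{\Delta-a(l-i)/(2w)}\bigr).
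\end{equation*}
The minimum sums over $l\ge i$ to at most $Cw\Delta$, and $\E\psi(S_i)$ sums over $i\le L$
to at most $CL/\sqrt w$. Now \eqref{eq:linear} gives \eqref{eq:good}.
\end{proof}

\subsection{From speed to sign changes}

For the lower bound we need the total speed to be large, and we need it to produce zeros.
At a fixed angle, let $\Theta=(w/Q)\sum_{l\le L}S_l$.

\begin{lemma}[Total speed]\label{lem:total}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$\Pb(\Theta<c_\varepsilon)\le\varepsilon$ for all large $w$.
\end{lemma}

\begin{proof}
By the coupling, we may work with $\tilde S_l$. Let $r=L/w$. We have
$L^2/\sum_l\tilde S_l\le\sum_l\tilde S_l^{-1}$, and the right side has mean at most
$CL\min(L,w)^{-1/2}$. Markov's inequality proves the claim when $r$ is below any given
constant.

For large $r$, we cut the layers into blocks of length $q=\lceil(w/6)\log r\rceil$ and
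restart the recursion from $1$ in each block. This can only decrease the speeds. Thus
$\sum_l\tilde S_l$ dominates a sum of $\lfloor L/q\rfloor$ independent copies of
$Z=\sum_{l\le q}\tilde S_l$. \Cref{lem:size} gives $\E Z\ge cq^2/\sqrt w$ and
$\E Z^2\le Cq^2we^{3q/w}\le C\sqrt r\,(\E Z)^2$. By Chebyshev's inequality, the sum is at
least $cLq/\sqrt w\ge cL\sqrt w\log r$, except with probability $C\log r/\sqrt r$.
\end{proof}

Length alone does not force zeros, since a long curve may be folded into a small region
that most hyperplanes miss. We therefore replace the curve by an inscribed polygon. Fix
$Y\ge1$ and divide $I$ into $M=\lceil Q/Y\rceil$ intervals $J$ of length $h=\pi/M$. Let
$\alpha_l(J)$ be the angle between the values of $\gamma_l$ at the ends of $J$, and put
\begin{equation*}
U_J=\frac w{hQ}\sum_{l\le L}\alpha_l(J),\qquad U=\frac1M\sum_JU_J,\qquad
G_l'=G_l\cap\{\iota_l=1\text{ on }I\}.
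\end{equation*}
Then $G_l'\in\F_{l-1}$, and $\Pb(G_L')=\Pb(G_L)-o(1)$ by \eqref{eq:alive}. On $G_l'$ the
curve $\gamma_l$ is continuous, so $\alpha_l(J)\le\int_JS_l$, and \eqref{eq:good} gives
\begin{equation}
w\sum_{l\le L}\E[\alpha_l(J);G_l']\le C_\varepsilon hQ\le\pi C_\varepsilon Y .
\label{eq:alpha}
\end{equation}

\begin{proposition}[The inscribed polygon]\label{prop:polygon}
Fix $\varepsilon$ and $Y$.
\begin{enumerate}
\item[(i)] For large $w$, we have $\E[(U-N/Q)_+;G_L']\le C_\varepsilon/\sqrt Y$.
\item[(ii)] For each $J$ there is a variable $\Theta_J$ with the law of $\Theta$ such that
$\Pb(G_L'\cap\{U_J<(1-\delta)\Theta_J\})\to0$ for every $\delta>0$, uniformly in $J$, $L$
and the input.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $Z_{l,j}\le M$ count the intervals at whose ends $g_{l,j}$ has opposite signs. On
$G_L'$ we have $\sum_{l,j}Z_{l,j}\le N$. Given $\F_{l-1}$, the $Z_{l,j}$ are independent,
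with mean $\sum_J\alpha_l(J)/\pi$ and variance at most $M$ times the mean. These means add
up to $QU$. The martingale
$\sum_l\one_{G_l'}\sum_j(Z_{l,j}-\E[Z_{l,j}\mid\F_{l-1}])$ therefore has variance at most
$C_\varepsilon MQ\le2C_\varepsilon Q^2/Y$ by \eqref{eq:alpha}, which proves (i).

(ii) Let $J=[\varphi,\varphi+h]$, and let $\vartheta_l\in[0,\pi/2]$ be the angle between
$u_l(\varphi)$ and $u_l(\varphi+h)$. Then $\alpha_1=h$ and
$\cos\alpha_{l+1}=\cos h\cos\vartheta_l$, so $h\le\alpha_l\le\pi/2$. With $g=g_l(\varphi)$
and $g^*=g_l(\varphi+h)$, we can write
\begin{equation*}
g^*=g\cos\alpha_l+\hat\xi\sin\alpha_l,
\end{equation*}
where $g$ and $\hat\xi$ are independent standard Gaussian vectors, independent of
$\F_{l-1}$. Define $\hat R_l$ by \eqref{eq:R} with $\hat\xi$ in place of $\xi_l$, define
$\hat S_l$ by \eqref{eq:rec}, and let $\Theta_J=(w/Q)\sum_l\hat S_l$.

Let $d_l$ be the sum of $|\hat\xi_j|$ over the units at which $g$ and $g^*$ have opposite
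signs. Such a unit satisfies $|g_j|\le|\hat\xi_j|\tan\alpha_l$, so
$\E[d_l\mid\F_{l-1}]\le Cw\alpha_l$. It also satisfies
$|g_j^*|\le|\hat\xi_j|\sin\alpha_l$, so $\|g_+^*-D_lg^*\|\le d_l\sin\alpha_l$. The
component of $g_+^*$ orthogonal to $g_+$ thus has norm at least
$(\|\Pi_l\hat\xi\|-d_l)\sin\alpha_l$, while $\|g_+^*\|\le\|g_+\|+\alpha_l\|\hat\xi\|$.
Except with probability $Le^{-cw}$, every layer has $\|g_+\|,\|\Pi_l\hat\xi\|\ge\sqrt w/2$
and $\|\hat\xi\|\le2\sqrt w$. Since $\cos h\ge1-\alpha_l$, we then get
\begin{equation*}
\sin^2\alpha_{l+1}=\sin^2h+\cos^2h\,\sin^2\vartheta_l
\ge\sin^2h+(1-\omega_l)_+^2\,\hat R_l^2\sin^2\alpha_l,\qquad
\omega_l=\frac{2d_l}{\sqrt w}+5\alpha_l .
\end{equation*}
By induction, $\sin\alpha_l\ge(1-\sum_{i<l}\omega_i)\hat S_l\sin h$. Finally,
\eqref{eq:alpha} gives $\E[\sum_l\omega_l;G_L']\le C_\varepsilon Y/\sqrt w\to0$, and
$h\to0$.
\end{proof}

\begin{theorem}[Typical number of breakpoints]\label{thm:typical}
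For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all
$w\ge w_0$, all $L\le e^{c_0w}$ and every training set,
\begin{equation*}
\Pb\bigl(c_\varepsilon Q\le\bar N\le C_\varepsilon Q\bigr)\ge1-\varepsilon ,
\end{equation*}
where $Q$ is given by \eqref{eq:Q}.
\end{theorem}

\begin{proof}
The events $G_l$ are the same for all inputs. By \eqref{eq:crofton} and \eqref{eq:good},
$\E[\bar N;G_L]\le C_\varepsilon Q$, and Markov's inequality gives the upper bound.

For the lower bound, fix an input and take $c_\varepsilon$ from \cref{lem:total}. By
\cref{prop:polygon}(ii), $\Pb(U_J<c_\varepsilon/2)\le3\varepsilon$ for large $w$. With
probability at least $1-6\varepsilon$, at most half of the intervals have
$U_J<c_\varepsilon/2$, and then $U\ge c_\varepsilon/4$. For $Y$ large in terms of
$\varepsilon$, \cref{prop:polygon}(i) now gives
$\Pb(N<c_\varepsilon Q/8)\le9\varepsilon$. The same use of Markov's inequality, this time
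over the samples, gives $\Pb(\bar N<c_\varepsilon Q/16)\le18\varepsilon$. For the finitely
many remaining pairs $(w,L)$, it suffices that $N\ge N_1=w$ almost surely. Rescaling
$\varepsilon$ completes the proof.
\end{proof}

The logarithm in \eqref{eq:Q} measures the memory of the recursion. Among $L$ layers, the
large values of $P_{i,l}$ are realized over stretches of about $w\log(L/w)$ layers, whereas
the mean counts stretches of every length up to $L$.

\subsection{Limit laws}

For standard Gaussians $g,g^*$ with correlation $\rho=\cos\alpha$, let
\begin{equation*}
H(\rho)=2\E[g_+g_+^*]=\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}\pi
\end{equation*}
be the arc-cosine kernel \cite{cho2009}. Its derivative is $2\Pb(g>0,g^*>0)\in[0,1]$, and
its only fixed point is $1$. For $|\eta|<\pi$, the equation $\rho=H(\rho)\cos\eta$
therefore has a unique solution $\rho(\eta)$, which is continuous in $\eta$. At this
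correlation, put
\begin{equation}
\Omega(\eta)=\E\bigl[(1-g^2)(1-g^{*2});\,g>0,\,g^*>0\bigr]
=\frac{2(\pi-\alpha)\cos^2\alpha+\sin\alpha\cos\alpha}{2\pi},
\label{eq:Omega}
\end{equation}
where the closed form follows from the mixed moments tabulated in \cite{jakub2024}. Let
$X(s,\varphi)$ be a measurable centred Gaussian field, continuous in $s$, with covariance
$\min(s,s')\,\Omega(\varphi-\varphi')$. The proof below shows that this is a covariance.
With $\beta$ an independent standard Brownian motion, define
\begin{equation*}
\Phi_\tau(y)=\int_0^\tau\Bigl(\int_0^se^{2(y(s)-y(r))-2(s-r)}dr\Bigr)^{1/2}ds,\qquad
Z_\tau=\frac1\pi\int_I\E\bigl[\Phi_\tau(X(\cdot,\varphi)+\beta)\bigm|X\bigr]\,d\varphi .
\end{equation*}

\begin{theorem}[Limit laws]\label{thm:limit}
Let $w\to\infty$, with arbitrary training sets.
\begin{enumerate}
\item[(a)] If $L/w\to0$, then $\bar N/(w\sum_{l\le L}\sqrt l)\to1$ in $L^1$.
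\item[(b)] If $L/w\to\tau\in(0,\infty)$, then $\bar N/w^{5/2}$ converges in law to
$Z_\tau$, which is not almost surely constant.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $L=O(w)$, so we take the events $G_l$ to be certain. Let
$\Theta^\circ(\varphi)=(w/Q)\sum_l\iota_lS_l$ and $\Xi=\frac1\pi\int_I\Theta^\circ$, so
that $\E\Xi=\E N/Q$. The variable $\tilde\Theta=(w/Q)\sum_l\tilde S_l$ is bounded in $L^2$
by \cref{lem:size}(i), and its mean is $\E\Xi+o(1)$ by \eqref{eq:meanN}. Under the coupling
it equals both $\Theta$ and $\Theta^\circ$ with probability $1-o(1)$. It follows that
$\E|\Theta^\circ-\tilde\Theta|\to0$, so the $\Theta^\circ$ are uniformly integrable.

We first replace the count by the length. On $G_L'$ we have $U\le\Xi$, while
\cref{prop:polygon}(ii) and the $L^2$ bound give $\E[U;G_L']\ge\E\Xi-o(1)$. Together with
\cref{prop:polygon}(i), this yields $\E(\Xi-N/Q)_+\le O(Y^{-1/2})+o(1)$. The variable
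$\Xi-N/Q$ has mean zero and does not depend on $Y$, so
\begin{equation}
\E|N/Q-\Xi|\to0\qquad\text{uniformly in the input.}
\label{eq:L1}
\end{equation}
In case (a), \cref{lem:size}(i) shows that $\sum_l\tilde S_l/\sum_l\sqrt l$ has mean at
least one and $L^2$ norm at most $1+o(1)$. It therefore tends to one in $L^2$, and (a)
follows from \eqref{eq:L1} by averaging over the angles and the samples.

For (b), we compare two inputs, possibly equal, at two angles whose difference $\eta$
satisfies $0<|\eta|<\pi$. An asterisk marks the second. Given $\F_{l-1}$, the quadruples
$(g_{l,j},\xi_{l,j},g_{l,j}^*,\xi_{l,j}^*)$ are independent copies of a Gaussian vector
$(g,\xi,g^*,\xi^*)$ with the cross-correlations
\begin{equation*}
\rho_l=\langle\gamma_l,\gamma_l^*\rangle,\quad p_l=\langle\nu_l,\gamma_l^*\rangle,\quad
p_l^*=\langle\nu_l^*,\gamma_l\rangle,\quad q_l=\langle\nu_l,\nu_l^*\rangle .
\end{equation*}
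Let $l\to\infty$ with $w$. Then $S_{l+1}\to\infty$ in probability by \cref{lem:size}(ii).
Up to errors that tend to zero in norm and in probability, we thus have
$u_l=\sqrt{2/w}\,(g_l)_+$ and $\nu_{l+1}=(v\cos\varphi,v\sin\varphi)$ with
$v=\sqrt{2/w}\,D_l\xi_l$. The law of large numbers over the units gives, with errors
tending to zero in probability,
\begin{gather*}
\rho_{l+1}=H(\rho_l)\cos\eta+o(1),\qquad p_{l+1}=2\E[\xi g_+^*;\,g>0]\cos\eta+o(1),\\
q_{l+1}=2\E[\xi\xi^*;\,g>0,\,g^*>0]\cos\eta+o(1).
\end{gather*}
Since $\xi$ is independent of $g$, Gaussian integration by parts gives
$2\E[\xi g_+^*;g>0]=H'(\rho_l)p_l$. So $\rho_l-\rho(\eta)$, $p_l$ and $p_l^*$ contract by
the factor $|\cos\eta|<1$ at each step, up to $o(1)$. Iterating over an arbitrarily large
fixed number of layers shows that they tend to zero in probability. The term
$2\E[\xi\xi^*;g>0,g^*>0]$ is uniformly continuous in the correlations and equals
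$H'(\rho_l)q_l$ when $p_l=p_l^*=0$, so $q_l\to0$ as well. For finitely many angles, the
matrix of the values $\rho(\varphi-\varphi')$ is therefore a limit of Gram matrices, and
\eqref{eq:Omega} shows that $\Omega$ is a covariance function.

Both squared norms in \eqref{eq:R} concentrate at $w/2$. Expanding their logarithms gives
\begin{equation*}
\one\{k_l\ge w/4\}\log R_l=y_l+r_l,\qquad
y_l=\frac1w\sum_j(\xi_{l,j}^2-g_{l,j}^2)\one\{g_{l,j}>0\},
\end{equation*}
with $\E r_l^2=O(w^{-2})$, and $\E r_l\sim-1/w$ by \eqref{eq:moments}. The $r_l$ are
independent, so $\sum_{l\le sw}r_l\to-s$ uniformly in probability. The $y_l$ are martingale
differences with variance $2/w$ and fourth moment $O(w^{-2})$. The limits of the
correlations give $w\,\E[y_ly_l^*\mid\F_{l-1}]\to\Omega(\eta)$, boundedly and in
probability, as $l\to\infty$. Now take distinct interior angles
$\varphi_1,\dots,\varphi_m$, each with an arbitrary input. By the martingale invariance
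principle \cite[Theorem 7.1.4]{ethier1986}, the $m$ processes $\sum_{l\le sw}\log R_l$
converge jointly to $X(s,\varphi_b)+\beta_b(s)-s$, with independent standard Brownian
motions $\beta_b$. By the first identity in \eqref{eq:linear}, the $m$ variables
$w^{-3/2}\sum_l\iota_lS_l$ converge jointly to $\Phi_\tau(X(\cdot,\varphi_b)+\beta_b)$.

Finally, choose the $m$ pairs of a sample and an angle independently and uniformly. By
uniform integrability and \eqref{eq:L1}, the $L^1$ distance between $\bar N/w^{5/2}$ and the
average of these $m$ variables tends to zero when first $w\to\infty$ and then $m\to\infty$.
The average of their limits tends to $Z_\tau$ by the law of large numbers conditionally on
$X$. This proves the convergence. The function
$s\Omega(\varphi)=\E[X(s,\varphi)X(\tau,0)]$ lies in the Cameron--Martin space of $X$ on
$s\le\tau$, so adding it to $X$ preserves null sets. Since $\Omega(\varphi)>0$ for
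$|\varphi|<\pi/2$, this shift strictly increases the finite variable $Z_\tau$, which
therefore cannot be constant.
\end{proof}

Half of the variance of $\log R_l$ comes from the tangent vector $\xi_l$. It becomes
independent at distinct angles and averages out along the line. The other half comes from
the activations. It is shared by nearby angles and by all samples, and it survives as the
field $X$.

\section{Arbitrary lines}
\label{sec:worst}

In this section the network may have biases, and all weights and biases are arbitrary
affine functions of $t$. We use P\'olya's theorem \cite{polya1922}: if the Wronskians of
$f_1,\dots,f_r$ have no zero on an interval for $r=1,\dots,d$, then a nontrivial linear
combination of $f_1,\dots,f_d$ has at most $d-1$ zeros there.

\begin{theorem}[Breakpoints along any line]\label{thm:worst}
For all $w,L\ge1$, every input has at most $(Cw^2\log eL)^L$ breakpoints along every line
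in parameter space.
\end{theorem}

\begin{proof}
We group the layers into $\lceil L/q\rceil$ blocks of at most $q=\lceil\log(L+1)\rceil$
layers and refine a partition of $\R$ block by block. Suppose that the next block consists
of the layers $l+1,\dots,l+q'$, and take an open interval on which the pattern of the first
$l$ layers is constant. There $h_l$ is a polynomial of degree at most $l$. Whatever the
pattern inside the block, each of its pre-activations belongs to the span of the
polynomials $t^r$ and $t^rh_{l,j}(t)$ with $0\le r\le q'$. This space consists of
polynomials of degree at most $L$, and its dimension $d$ is at most
$\min\{(q+1)(w+1),L+1\}$.

The successive Wronskians of a basis are nonzero polynomials with at most $d^2L$ zeros in
total. These zeros cut the interval into at most $(L+1)^3$ parts, on each of which a nonzero
element of the space has at most $d-1$ zeros. Within such a part, each layer of the block
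multiplies the number of pieces by at most $1+w(d-1)\le wd$. Since $q\le L$, the final
number of pieces is at most
\begin{equation*}
(L+1)^{3\lceil L/q\rceil}\bigl(w(w+1)(q+1)\bigr)^L\le\bigl(e^6w(w+1)(q+1)\bigr)^L.\qedhere
\end{equation*}
\end{proof}

This improves on $\prod_l(lw+1)\ge L!\,w^L$ as soon as $L\ge Cw\log(ew)$. For $w\ge3$,
there are networks of one input with $(w+1)^L$ pieces \cite{serra2018}, and moving the
biases of the first layer imitates moving the input. The maximal number of breakpoints is
therefore $w^{\Theta(L)}$ whenever $w\ge\max(3,\log L)$.

\section{A numerical comparison}
\label{sec:numerics}

We ran no experiments, but one measurement in \cite{gerek2026} can be set against
\cref{thm:mean}. For two hidden layers of $64$ units and $64$ samples, it finds $1574$
breakpoints on $0.5<t<1.5$, or $24.6$ per sample. The leading term of the theorem is
\begin{equation*}
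64\,(1+\sqrt2)\,\frac{\arctan1.5-\arctan0.5}\pi\approx25.5,
\end{equation*}
whereas one breakpoint per unit on the whole line, spread with the same density, would give
$21.2$. The measured line is filter-normalized, so it lies outside our hypotheses and the
agreement is only indicative.

\section{Discussion and conclusion}
\label{sec:discussion}

The number of kinks on a loss slice depends on how the units are arranged, and not only on
how many there are. Every layer adds its own motion to the motion that it inherits, so a
unit at depth $l\ll w$ switches about $\sqrt l$ times. Once the depth is comparable with
the width, the count stays random however large the training set is. At greater depths its
typical value grows almost linearly in $L$ while its mean grows quadratically. The reason
is that the networks which carry the mean have unusually negative sums of weights over long
stretches of layers, and this property is common to all samples.

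The probabilistic results concern fully connected networks without biases at a Gaussian
point. At trained points only \cref{thm:worst} applies, and we have not treated skip
connections or the law of the count along filter-normalized directions. Two questions
remain open within our setting. We do not know whether $\bar N/Q$ converges to a constant
when $L/w\to\infty$, and the growth of the maximal count per layer is located only between
$w$ and $Cw^2\log eL$.

\begin{thebibliography}{99}
\small
\bibitem{allenzhu2019} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep
learning via over-parameterization. In \emph{ICML}, 2019.
\bibitem{azais2009} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random
Processes and Fields}. Wiley, 2009.
\bibitem{bartlett2019} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks.
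\emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{bartlett1998} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension
bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 1998.
\bibitem{cho2009} Y.~Cho and L.~K. Saul. Kernel methods for deep learning. In
\emph{NeurIPS}, 2009.
\bibitem{duersch2024} J.~A. Duersch, T.~A. Catanach, A.~Safonov, and J.~Wendt. Curvature in
the looking-glass: Optimal methods to exploit curvature of expectation in the loss
landscape. arXiv:2411.16914, 2024.
\bibitem{dufresne1990} D.~Dufresne. The distribution of a perpetuity, with applications to
risk theory and pension funding. \emph{Scand. Actuar. J.}, 1990.
\bibitem{edelman1995} A.~Edelman and E.~Kostlan. How many zeros of a random polynomial are
real? \emph{Bull. Amer. Math. Soc.}, 32, 1995.
\bibitem{ethier1986} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization
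and Convergence}. Wiley, 1986.
\bibitem{gerek2026} \"O.~N. Gerek. Conic structure of the cross-entropy loss at the final
layer and its absence in rectifier backbones. arXiv preprint, November 2026.
\bibitem{hanin2022} B.~Hanin, R.~Jeong, and D.~Rolnick. Deep ReLU networks preserve
expected length. arXiv:2102.10492, 2021.
\bibitem{haninnica2020} B.~Hanin and M.~Nica. Products of many large random matrices and
gradients in deep neural networks. \emph{Comm. Math. Phys.}, 376, 2020.
\bibitem{hanin2019} B.~Hanin and D.~Rolnick. Complexity of linear regions in deep networks.
In \emph{ICML}, 2019.
\bibitem{he2015} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers. In
\emph{ICCV}, 2015.
\bibitem{jakub2024} C.~Jakub and M.~Nica. Depth degeneracy in neural networks: Vanishing
angles in fully connected ReLU networks on initialization. \emph{J. Mach. Learn. Res.}, 25,
2024.
\bibitem{karhadkar2023} K.~Karhadkar, M.~Murray, H.~Tseran, and G.~Mont\'ufar. Mildly
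overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
\bibitem{kesten1973} H.~Kesten. Random difference equations and renewal theory for products
of random matrices. \emph{Acta Math.}, 131, 1973.
\bibitem{kogan2025} J.~Kogan, H.~Jananthan, and J.~Kepner. Complexity of one-dimensional
ReLU DNNs. arXiv:2512.08091, 2025.
\bibitem{koiran2015} P.~Koiran, N.~Portier, and S.~Tavenas. A Wronskian approach to the
real $\tau$-conjecture. \emph{J. Symbolic Comput.}, 68, 2015.
\bibitem{lacoin2010} H.~Lacoin. New bounds for the free energy of directed polymers in
dimension $1+1$ and $1+2$. \emph{Comm. Math. Phys.}, 294, 2010.
\bibitem{li2018} H.~Li, Z.~Xu, G.~Taylor, C.~Studer, and T.~Goldstein. Visualizing the loss
landscape of neural nets. In \emph{NeurIPS}, 2018.
\bibitem{ozkan2026} R.~\"Ozkan and C.~Hirsch. Affine geometry of Gaussian ReLU networks via
conditional Kac--Rice formulas. arXiv:2609.32695, 2026.
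\bibitem{polya1922} G.~P\'olya. On the mean-value theorem corresponding to a given linear
homogeneous differential equation. \emph{Trans. Amer. Math. Soc.}, 24, 1922.
\bibitem{serra2018} T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam. Bounding and counting
linear regions of deep neural networks. In \emph{ICML}, 2018.
\end{thebibliography}

\end{document}
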